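# HOW SMALL MUST THE RESIDUAL BE? LIE BRACKETS AND THE NOISE EXPONENT OF PHYSICS-INFORMED POLICY ITERATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We determine how the best constant in the $L^2$ residual-to-error estimate of physics-informed policy iteration depends on the noise variance $\nu$. For every smooth driftless system with bounded controls that satisfies the bracket condition, the constant has exact order $\nu^{-Q^*/2}$. Here $Q^*$ is the maximum over states of $\sum_i w_i/(2w_i-1)$, and $w_1,\dots,w_d$ are the lengths of the Lie brackets needed to span the state space. Singular points are allowed, and there is no logarithmic loss. The upper bound holds also with drift. It follows from a density estimate for arbitrary adapted controls, which improves on the optimal bounded-drift estimate by a power of $\nu$ for every underactuated system. We obtain a sharp a posteriori certificate for the learned value function and policy. We also compute the exact order for controllable linear systems, the pendulum ($\nu^{-5/6}$) and the cartpole ($\nu^{-149/105}$).

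## 1 INTRODUCTION

Physics-informed neural network policy iteration (PINN-PI) solves a Hamilton–Jacobi–Bellman (HJB) equation by alternating greedy policy updates with least-squares solves of a linear PDE. Its error analysis in Kim et al. (2025) rests on one estimate: the $L^2$ error of a policy evaluation is at most a constant times the $L^2$ residual, uniformly over measurable policies. This constant tells the user how far the training loss has to be reduced.

Many control problems have weak noise and fewer actuators than states. We ask what the best constant is for a given system of this kind as the noise variance $\nu$ tends to zero. The constant is large when feedback can hold the state in a set of small volume, since a residual supported there is barely visible in $L^2$. The question is therefore how tightly a bounded feedback can confine a diffusion.

A balance of scales suggests the answer. In time $t$, a bracket of length $w$ moves the state by $t^w$, while the noise moves it by $\sqrt{\nu t}$. The two agree at distance $\nu^{w/(2w-1)}$. The smallest trap should thus have volume $\nu^Q$, where

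$$Q=\sum_{i=1}^d\frac{w_i}{2w_i-1}.$$

To prove this, we must exclude every better strategy, including discontinuous and history-dependent ones. We must also make a few actuators achieve all $d$ accuracies simultaneously, although they require different time scales. We establish the following.

- Under any adapted control, the density of the state is at most $C\nu^{-Q}$ after a short initial time. The constant is uniform even near points where the bracket ranks change.
- For driftless systems, the best $L^p$ stability constant has exact order $\nu^{-Q^*/p}$, where $Q^*=\max Q$. This holds for every discount rate and every $1\le p<\infty$. The same factor is sharp for certifying the output of PINN-PI.
- For linear systems, the pendulum and the cartpole, we find the exact exponent in the presence of drift.

## 2 RELATED WORK

**Residual Bounds for Neural Policy Iteration.** Policy iteration goes back to Howard (1960). It was combined with PINNs by Meng et al. (2024) for deterministic systems and by Kim et al. (2025) for diffusions. The latter paper poses the policy-uniform $L^2$ estimate studied here. Its revised version works instead with interior $L^p$ estimates for $p>d$. Wang et al. (2022) showed that the $L^2$ loss can be unstable for HJB equations with superlinear Hamiltonians in high dimension. In our setting $L^2$ stability holds, and the issue is its exact cost.

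**Densities under Bounded Drift.** The closest results are the sharp comparison bounds of Qian & Zheng (2002) and Baños & Krühner (2014), with local versions by Krühner & Xu (2023). At a fixed time they give a density of order at most $\nu^{-d}$, which is attained when the drift may point in any direction. We replace $d$ by $Q$, which is strictly smaller when there are fewer actuators than states. Hess-Childs et al. (2025) show that divergence-free drifts cannot concentrate a point mass more than diffusion alone, which corresponds to the exponent $d/2$. Our exponent lies between these two. Entropy reduction by feedback was studied in general terms by Touchette & Lloyd (2000).

**Lie Brackets in Control and Analysis.** Bracket lengths determine the size of reachable sets (Nagel et al., 1985). At regular points they also give the sub-Riemannian Hausdorff dimension $\sum_iw_i$ (Mitchell, 1985). That dimension increases with the $w_i$, whereas $Q$ decreases. We use two classical tools from this area: commutator maneuvers and the Magnus expansion (Strichartz, 1987; Beauchard et al., 2023). Decreasing a Lyapunov function along bracket directions is the idea behind the deterministic theory of Motta & Rampazzo (2018). We are not aware of an earlier appearance of $Q$.

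## 3 CONTROL-AFFINE STOCHASTIC OPTIMAL CONTROL

For $\nu\in(0,1]$ and a progressively measurable control with values in $A\subset\mathbb R^m$, consider

$$dX_t=b(X_t,a_t)\,dt+\sqrt\nu\,dW_t,\qquad X_0=x\in\mathbb R^d,\qquad b(x,a)=g_0(x)+\sum_{l=1}^m a^lg_l(x).\tag{1}$$

Noise $\sqrt\nu\,\sigma_0\,dW$ with a fixed invertible $\sigma_0$ reduces to this case by a linear change of variables. Fix $\lambda>0$ and a bounded Lipschitz reward $L$, and put

$$J(x,a)=\mathbb E_x\int_0^\infty e^{-\lambda t}L(X_t,a_t)\,dt,\qquad V=\sup_aJ(\cdot,a).$$

We use two standard facts. Every Borel policy $\pi:\mathbb R^d\to A$ gives a strong solution of (1) (Veretennikov, 1981). The function $V$ is a bounded $C^2$ solution of

$$\lambda V-\tfrac\nu2\Delta V-H(x,\nabla V)=0,\qquad H(x,z)=\max_{a\in A}\{b(x,a)\cdot z+L(x,a)\},$$

and every Borel policy attaining this maximum is optimal (Arapostathis et al., 2012, Section 3.5).

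**Notations** For a word $I=(i_1,\dots,i_k)$ in $\{0,\dots,m\}$, let $|I|=k$ and $g_I=[g_{i_1},[\dots,g_{i_k}]]$. Let $\mathcal I_k$ be the set of nonempty words of length at most $k$, other than the word $(0)$. Define

$$\mathcal D_k(y)=\operatorname{span}\{g_I(y):I\in\mathcal I_k\},\qquad n_k(y)=\dim\mathcal D_k(y).$$

We write $B=\sup|b|$. The positive constants $c,C$ may depend on the system, the domain, $\lambda$, $L$ and $p$, but never on $\nu$ or the control. The symbol $\asymp$ denotes two-sided bounds with such constants for all small $\nu$.

**Assumption 1.**

*(A1) The set $A$ is compact and convex, with $0$ in its interior.*

*(A2) The fields $g_0,\dots,g_m$ are smooth and bounded, with bounded derivatives of all orders.*

*(A3) The set $\Omega\subset\mathbb R^d$ is nonempty and open, and for some integer $r$ we have $n_r(y)=d$ for all $y\in\Omega$.*

The case $\Omega=\mathbb R^d$ is allowed, and the ranks $n_k$ need not be constant. For $y\in\Omega$ set $w_i(y)=\min\{k:n_k(y)\ge i\}$ and

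$$Q(y)=\sum_{i=1}^d\frac{w_i(y)}{2w_i(y)-1}=\frac d2+\sum_{k\ge1}\frac{n_k(y)}{4k^2-1},\qquad Q^*=\max_{y\in\Omega}Q(y).$$

Thus $d/2<Q(y)\le d$, and $Q(y)=d$ exactly when $n_1(y)=d$.

**Definition 1.** *Suppose $g_0(y)=0$. A vector $e$ is a direction of order $k$ at $y$ if, for both signs and all small $t$, some control on $[0,t]$ steers $\dot x=b(x,a)$ from $y$ to $y\pm t^ke+O(t^{k+1})$. The point $y$ is maneuverable if $\mathbb R^d$ has a basis of directions of orders $w_1(y),\dots,w_d(y)$.*

If $g_0\equiv0$, every point of $\Omega$ is maneuverable. Indeed, choose a basis of brackets $g_{I_i}(y)$ with $|I_i|=w_i(y)$. The iterated commutator of time-$s$ flows associated with $I$ moves $y$ to $y+s^{|I|}g_I(y)+O(s^{|I|+1})$, and its inverse gives the other sign. By (A1), both can be executed in a fixed multiple of the time $s$.

## 4 POLICY ITERATION AND ITS STABILITY CONSTANT

---
**Algorithm 1** PINN-PI (Kim et al., 2025)

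---
1: **Input:** a Borel policy $a_0$.

2: **for** $n=0,1,2,\dots$ **do**

3: *Evaluation:* fit a bounded $C^2$ function $\tilde v_n$ with small residual
$$R_n=\lambda\tilde v_n-\tfrac\nu2\Delta\tilde v_n-b(\cdot,a_n)\cdot\nabla\tilde v_n-L(\cdot,a_n).$$

4: *Improvement:* choose a Borel policy $a_{n+1}$ attaining $H(\cdot,\nabla\tilde v_n)$.

5: **end for**

---

The improvement step also supplies the greedy gap

$$\gamma_n=H(\cdot,\nabla\tilde v_n)-b(\cdot,a_n)\cdot\nabla\tilde v_n-L(\cdot,a_n)\ge0,$$

which vanishes when the policy stops changing.

Under a policy $\pi$, a residual $f$ produces the evaluation error $G_\pi f(x)=\mathbb E_x\int_0^\infty e^{-\lambda t}f(X_t)\,dt$. Our object is the best constant

$$\mathcal C_p(\nu)=\sup\big\{\|G_\pi f\|_{L^p(\Omega)}:\ \pi\text{ Borel},\ f=0\text{ outside }\Omega,\ \|f\|_p\le1\big\}.$$

## 5 SHARP NOISE DEPENDENCE OF THE ERROR BOUND

Let $\rho_T(y)$ be the density of $X_T$, in the version given by the upper limit of averages over balls of radius $1/n$ about $y$. Its existence is part of Lemma 1 below. Our first result limits the concentration that any controller can achieve.

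**Proposition 1** (Density under an arbitrary control). *Under Assumption 1, for every initial state, control, $T>0$ and $y\in\Omega$,*

$$\rho_T(y)\le C\prod_{i=1}^d\big(\nu\min\{T,\tau_i\}\big)^{-1/2},\qquad\tau_i=\nu^{1/(2w_i(y)-1)},$$

*with $C$ independent of all of these. In particular, $\rho_T(y)\le C\nu^{-Q(y)}$ for $T\ge\nu^{1/(2r-1)}$.*

Appendix A.2 contains the proof. It follows the displacement of the state from the set of points that can still be steered to $y$ in the remaining time. In the $i$th direction, this displacement is nearly a free random walk during the last $\tau_i$ units of time.

The next result shows that this much concentration can be sustained for a positive fraction of the time.

**Proposition 2** (Confinement at all scales at once). *Assume (A1)–(A2) and $g_0(y)=0$. Let $e_1,\dots,e_d$ be a basis of directions at $y$ of orders $w_1,\dots,w_d$. There are $K,c,\delta>0$ such that, for all small $\nu$, the box*

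$$E_\nu=\{z:|e_i\cdot(z-y)|\le K\nu^{w_i/(2w_i-1)}\text{ for all }i\}$$

*has the following property. From every $x$ with $|x-y|\le\delta$, some control achieves $\mathbb E_x\int_0^2\mathbf 1_{E_\nu}(X_t)\,dt\ge c$.*

The control is constructed in Appendix A.3. Together, the two propositions identify the stability constant.

**Theorem 1** (The noise exponent). *Let Assumption 1 hold, and let $1\le p<\infty$. Then $\mathcal C_p(\nu)\le C\nu^{-Q^*/p}$. If $y\in\Omega$ is maneuverable, then $\mathcal C_p(\nu)\ge c\nu^{-Q(y)/p}$ for small $\nu$. Consequently*

$$\mathcal C_p(\nu)\asymp\nu^{-Q^*/p}$$

*whenever $Q$ attains its maximum at a maneuverable point, and in particular for every driftless system.*

We need a short-time Gaussian bound of classical type, which is proved in Appendix A.1.

**Lemma 1.** *Under (A1)–(A2), $X_T$ has a density. For $0<h\le\min\{T,\nu\}$ and all $y$,*

$$\rho_T(y)\le C(\nu h)^{-d/2}\,\mathbb E\exp\Big(-\frac{|X_{T-h}-y|^2}{C\nu h}\Big).$$

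*Proof of Theorem 1.* We construct a majorant $\mathcal K_T(x,y)$ of $\rho_T(y)$ that does not depend on the control.

For $|x-y|<4BT$, take the bound of Proposition 1. Since $T/\sqrt{\min\{T,\tau_i\}}\le(1+T)/\sqrt{\tau_i}$, its integral over these $x$ is at most $C(1+T)^d\prod_i(\nu\tau_i)^{-1/2}$.

For $|x-y|\ge4BT$, put $h=\min\{T,\nu\}$. Then $|X_{T-h}-y|\ge|x-y|/2$ unless $\sqrt\nu|W_{T-h}|\ge|x-y|/4$. Lemma 1 therefore gives the majorant $C(\nu h)^{-d/2}e^{-|x-y|^2/(C\nu T)}$, whose integral in $x$ is at most $C(1+T/\nu)^{d/2}$. Since $\tau_i\le1$, we obtain

$$\int\mathcal K_T(x,y)\,dx\le C(1+T)^d\prod_i(\nu\tau_i)^{-1/2}.\tag{2}$$

The product equals $\nu^{-Q(y)}$. Set $\mathcal K=\int_0^\infty e^{-\lambda T}\mathcal K_T\,dT$. For $f$ vanishing outside $\Omega$ and any control, Jensen's inequality gives

$$\mathbb E_x\int_0^\infty e^{-\lambda t}|f(X_t)|\,dt\le U_f(x):=\Big(\lambda^{1-p}\int_\Omega\mathcal K(x,y)|f(y)|^p\,dy\Big)^{1/p}.\tag{3}$$

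By (2), $\|U_f\|_p\le C\nu^{-Q^*/p}\|f\|_p$. This proves the upper bound.

For the lower bound, take the box of Proposition 2 at $y$. Choose a smooth $f_\nu$ with $\mathbf 1_{E_\nu}\le f_\nu\le1$, supported in the doubled box. For small $\nu$ its support lies in $\Omega$, and $\|f_\nu\|_p\le C\nu^{Q(y)/p}$. Let $\pi$ be an optimal policy for the reward $f_\nu$. Proposition 2 gives $G_\pi f_\nu\ge ce^{-2\lambda}$ on a fixed ball about $y$, and the lower bound follows. $\square$

**Remark 1.** Let $\Omega=\mathbb R^d$ and $f\in L^2$. Any $H^1$ solution of $\lambda v-\frac\nu2\Delta v-b(\cdot,\pi)\cdot\nabla v=f$ lies in $H^2$. It equals $G_\pi f$, by Itô's formula for smooth approximations and the $L^2$ boundedness of $G_\pi$.

Proposition 1 of Kim et al. (2025) states a bound of order $\nu^{-1/2}$ for this problem at a fixed large $\lambda$. That bound is not valid in general. For the unicycle, with $g_0=0$, $g_1=(\cos\theta,\sin\theta,0)$ and $g_2=(0,0,1)$, the weights are $(1,1,2)$ and $\mathcal C_2\asymp\nu^{-4/3}$ at every $\lambda$. The proof there applies a divergence bound for constant actions to the closed-loop field $b(x,\pi(x))$, which need not satisfy it.

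The same exponent governs the nonlinear problem.

**Theorem 2** (Sharp certificate for PINN-PI). *Let Assumption 1 hold with $\Omega=\mathbb R^d$, and let $1\le p<\infty$.*

*(i) Every iterate of Algorithm 1 satisfies*

$$\|\tilde v_n-V\|_p+\|V-J(\cdot,a_{n+1})\|_p\le C\nu^{-Q^*/p}\|R_n-\gamma_n\|_p.$$

*(ii) Let $y$ be maneuverable. For every reward $L$ and all small $\nu$, there is a stationary run of Algorithm 1 with*

$$\gamma_n=0,\qquad\|R_n\|_p\le C\nu^{Q(y)/p},\qquad\tilde v_n-V\ge1\ \text{ on }\{|x-y|\le\delta\}.$$

*For $L=-|a|^2$, this run also has $V-J(\cdot,a_n)\ge c$ on $\{\delta/2\le|x-y|\le\delta\}$.*

*Proof.* (i) Put $f=R_n-\gamma_n$. For every action $a$,

$$\lambda\tilde v_n-\tfrac\nu2\Delta\tilde v_n-b(\cdot,a)\cdot\nabla\tilde v_n\ge L(\cdot,a)+f,$$

with equality at $a_{n+1}$. Itô's formula with localization and (3) give

$$\tilde v_n-U_f\le J(\cdot,a_{n+1})\le V\le\tilde v_n+U_f.$$

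The claim follows from the bound on $\|U_f\|_p$.

(ii) Let $\tilde v$ be the value function for the reward $L+Mf_\nu$, and let $\pi$ be its greedy policy. Since $f_\nu$ does not depend on the action, $(\tilde v_n,a_n)\equiv(\tilde v,\pi)$ is a run for the reward $L$, with $\gamma_n=0$ and $R_n=Mf_\nu$. On the ball, $\tilde v-V\ge Mce^{-2\lambda}-2\|L\|_\infty/\lambda$. We choose $M$, independently of $\nu$, to make the right side equal to $1$.

Now let $L=-|a|^2$. Then $V=0$, and $MG_\pi f_\nu\ge\tilde v\ge1$ on the ball. Choose $T_0>0$ with $e^{-\lambda T_0}/\lambda\le1/(2M)$. Under $\pi$, the process must reach $\operatorname{supp}f_\nu$ before $T_0$ with probability at least $\lambda/(2M)$.

Since $|b(z,a)|\le C(|z-y|+|a|)$, Gronwall's inequality backward from any $t\le T_0$ gives

$$|x-y|\le C\Big(|X_t-y|+\int_0^{T_0}|a_s|\,ds+\sqrt\nu\sup_{s\le T_0}|W_s|\Big).$$

For $\delta/2\le|x-y|\le\delta$ and small $\nu$, it follows that $\int_0^{T_0}|a_s|\,ds\ge c$ with probability at least $\lambda/(4M)$. Cauchy–Schwarz then gives $J(x,\pi)\le-c$. $\square$

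For driftless systems, a tolerance on $\|R_n-\gamma_n\|_2$ therefore forces the $L^2$ error to vanish as $\nu\to0$ if and only if it is $o(\nu^{Q^*/2})$. For necessity, take $L=0$ and scale the function $\tilde v$ in (ii).

## 6 EXPONENTS OF THE BENCHMARK PROBLEMS

We turn to the three kinds of dynamics tested by Kim et al. (2025). Let $\Omega$ be a bounded open set containing the origin. The model's vector fields are kept on a neighborhood of $\overline\Omega$ and extended in any way that satisfies (A2).

### 6.1 LINEAR DYNAMICS WITH BOUNDED ACTIONS

Let $b(x,a)=\mathsf Ax+\mathsf Ba$ be controllable, with controllability indices $\kappa_1,\dots,\kappa_m$.

**Corollary 1.** *We have $\mathcal C_p(\nu)\asymp\nu^{-Q/p}$, where $Q=\sum_{l=1}^m\sum_{k=1}^{\kappa_l}\frac k{2k-1}$.*

*Proof.* Here $\mathcal D_k=\operatorname{ran}[\mathsf B,\dots,\mathsf A^{k-1}\mathsf B]$ at every point, so $Q^*=Q$. It remains to show that the origin is maneuverable. Let $\phi_k$ be the Legendre polynomial of degree $k-1$ on $[0,1]$. For small $u\in\mathbb R^m$, the control $a(s)=\pm\phi_k(s/t)u$ steers $0$ to

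$$\pm\sum_{j\ge0}\frac{t^{j+1}}{j!}\mathsf A^j\mathsf Bu\int_0^1(1-s)^j\phi_k(s)\,ds.$$

The integral vanishes for $j<k-1$ and is nonzero for $j=k-1$. Hence a nonzero multiple of $\mathsf A^{k-1}\mathsf Bu$ is a direction of order $k$. $\square$

An invertible $\mathsf B$ gives $Q=d$. A single input gives $Q=\frac d2+\frac14\log d+O(1)$.

### 6.2 PENDULUM AND CARTPOLE

The pendulum is $\dot\theta=\omega$, $\dot\omega=\sin\theta+a$. The frictionless cartpole is $\dot q=v$, $\dot\theta=\omega$ and

$$\mathsf M(\theta)\begin{pmatrix}\dot v\\\dot\omega\end{pmatrix}=\begin{pmatrix}a+\beta\omega^2\sin\theta\\\mu\sin\theta\end{pmatrix},\qquad\mathsf M(\theta)=\begin{pmatrix}\alpha_1&\beta\cos\theta\\\beta\cos\theta&\alpha_2\end{pmatrix},\tag{4}$$

with positive parameters and $\alpha_1\alpha_2>\beta^2$. Noise acts on every coordinate, as in (1).

**Theorem 3.** *For $1\le p<\infty$, we have $\mathcal C_p(\nu)\asymp\nu^{-Q/p}$, with $Q=5/3$ for the pendulum and $Q=298/105$ for the cartpole.*

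*Proof.* Both linearizations at the origin are controllable. Along any trajectory from the origin, $\omega=O(t)$ and $\theta=O(t^2)$. The nonlinear terms are $O(\theta^2|a|+|\theta|\omega^2+|\theta|^3)=O(t^4)$, so they change the endpoint by $O(t^5)$.

The controls of Corollary 1 thus give bases of directions of orders $(1,2)$ and $(1,2,3,4)$, respectively. The lower bounds follow from Proposition 2 as in Theorem 1, since $1+\frac23=\frac53$ and $1+\frac23+\frac35+\frac47=\frac{298}{105}$.

The pendulum has weights $(1,2)$ everywhere, so Theorem 1 gives its upper bound. The upper bound for the cartpole is proved in Appendix B. $\square$

The cartpole needs a separate argument because its generic weights are $(1,2,3,3)$, which give the larger number $301/105$. The state cannot remain near such points, and the time it spends there is too short to affect the exponent.

## 7 DISCUSSION

The accuracy required of a residual solver is set by how strongly the actuators can concentrate the state. A directly actuated direction contributes $1$ to the exponent, and a direction reached through a long bracket contributes little more than $1/2$. In a given dimension, underactuation therefore makes the mean-square residual a better certificate at small noise.

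The results concern the exact residual integral and its worst case. They do not estimate sampling error or predict which surrogate an optimizer will find. The constants may also depend on $d$.

Under the bracket condition, the driftless case is complete. For an arbitrary drift we have the upper bound of Theorem 1, but no general formula for the exact exponent. The cartpole shows that such a formula must account for where the state can be held.

## A APPENDIX

### A.1 PROOF OF LEMMA 1

We begin with a statement about perturbed Gaussian walks, indexed backward in time. Let $\varphi_S$ be the centered Gaussian density on $\mathbb R$ with variance $S$.

**Lemma 2.** *Let $\mathcal H_N\subset\dots\subset\mathcal H_0$ be $\sigma$-fields, and let $Z_j\in\mathbb R^d$ be $\mathcal H_j$-measurable. For $1\le j\le N$, let $\xi_j\sim\mathcal N(0,2^{j-1}v\,\mathrm{Id})$ be $\mathcal H_{j-1}$-measurable and independent of $\mathcal H_j$. Fix integers $0\le N_i\le N$ and numbers $\epsilon_{ij}>0$ with $\sum_{j\le N_i}\epsilon_{ij}\le K$. Let $\Gamma$ be the event*

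$$|Z^i_{j-1}-Z^i_j-\xi^i_j|\le\epsilon_{ij}\sqrt{2^{j-1}v}\qquad\text{for all }i\text{ and }1\le j\le N_i.$$

*Then, for $S\ge v$,*

$$\mathbb E\Big[\mathbf 1_\Gamma\prod_i\varphi_S(Z_0^i)\,\Big|\,\mathcal H_N\Big]\le e^{Kd}\prod_i(2^{N_i}v)^{-1/2}.$$

*If all $N_i=N$, the left side is also at most $e^{Kd}\prod_i\varphi_{S_i}(Z_N^i)$, for deterministic $S_i\in[2^Nv,\ e^K(S+2^Nv)]$.*

*Proof.* The inequality $(u+z)^2\ge u^2/(1+\epsilon)-z^2/\epsilon$ gives

$$\varphi_s(u+z)\le e^\epsilon\varphi_{(1+\epsilon)s}(u)\qquad\text{when }|z|\le\epsilon\sqrt s.\tag{5}$$

Define $S_{i0}=S$ and $S_{ij}=(1+\epsilon_{ij})S_{i,j-1}+2^{j-1}v$ for $j\le N_i$. Then $2^jv\le S_{ij}\le e^K(S+2^jv)$. Put $\Phi_{ij}=\varphi_{S_{ij}}$ for $j<N_i$, and $\Phi_{ij}\equiv\varphi_{S_{iN_i}}(0)$ for $j\ge N_i$.

Let $\Gamma_j\in\mathcal H_{j-1}$ be the event that the inequalities with index $j$ hold. On $\Gamma_j$, apply (5) with $u=Z_j^i+\xi_j^i$ in each coordinate with $j\le N_i$. Integrating out the independent coordinates of $\xi_j$ gives

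$$\mathbb E\Big[\mathbf 1_{\Gamma_j}\prod_i\Phi_{i,j-1}(Z^i_{j-1})\,\Big|\,\mathcal H_j\Big]\le\exp\Big(\sum_{i:N_i\ge j}\epsilon_{ij}\Big)\prod_i\Phi_{ij}(Z^i_j).$$

Since $\Gamma_{j+1},\dots,\Gamma_N\in\mathcal H_j$, we may iterate this for $j=1,\dots,N$. This proves the first claim. For the second, keep $\Phi_{iN}=\varphi_{S_{iN}}$ in the last step. $\square$

To prove Lemma 1, fix $N\ge1$ and set

$$t_j=T-\frac{2^j-1}{2^N-1}h,\qquad Z_j=X_{t_j}-y,\qquad\xi_j=\sqrt\nu\,(W_{t_{j-1}}-W_{t_j}),\qquad S=v=\frac{\nu h}{2^N-1}.$$

Step $j$ lasts at most $2^{j-N}\nu$. Hence $\Gamma$ holds surely with $\epsilon_{ij}=B2^{(j-N)/2}$ and $K=4B$. The second part of Lemma 2 gives

$$\mathbb E\prod_i\varphi_v(X_T^i-y^i)\le C(\nu h)^{-d/2}\,\mathbb Ee^{-|X_{T-h}-y|^2/(C\nu h)},$$

uniformly in $N$ and $y$. As $N\to\infty$, the left side converges weakly to the law of $X_T$. The right side is a fixed continuous function of $y$, so the lemma follows. $\square$

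### A.2 PROOF OF PROPOSITION 1

Until the last paragraph of this subsection we use only (A1)–(A2), and $r\ge1$ is any fixed integer. The flow $F$ of $\dot x=b(x,a)$ under a deterministic control of duration $t\le1$ satisfies

$$\operatorname{Lip}(F^{\pm1}-\mathrm{id})\le Ct.\tag{6}$$

Let $\mathcal R_t(y)$ be the closure of the set of points that such a control steers to $y$ in time exactly $t$. It is nonempty and compact, and it lies within distance $Bt$ of $y$. The next lemma says that it is nearly flat.

**Lemma 3.** *For $t\le1$, $x,x'\in\mathcal R_t(y)$ and any unit vector $e$,*

$$|e\cdot(x-x')|\le C\Big(t|x-x'|+t^r+\sum_{I\in\mathcal I_{r-1}}t^{|I|}|e\cdot g_I(y)|\Big).$$

*Proof.* The claim is trivial when $t$ is bounded away from $0$, so let $t$ be small. We use the Magnus expansion with remainder (Strichartz, 1987; Beauchard et al., 2023, Section 4.3). It states that, for bounded measurable $u_0,\dots,u_m$ and small $s$, the solution of $\dot z=\sum_lu_lg_l(z)$ with $z(0)=y$ satisfies

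$$z(s)=e^Yy+O(s^r),\qquad Y=\sum_{|I|<r}c_Ig_I,\qquad|c_I|\le Cs^{|I|},\qquad c_{(l)}=\int_0^su_l.$$

Here $e^Y$ is the time-one flow of $Y$. The constants depend only on bounds for the $u_l$ and for finitely many derivatives of the fields.

By continuity we may assume $F(x)=F'(x')=y$ for two controlled flows of duration $t$. The point $F(x')=F\circ(F')^{-1}(y)$ has the form $z(2t)$, with $u_0=-1$ on the first half of the interval and $u_0=1$ on the second. Hence $c_{(0)}=0$, and only words in $\mathcal I_{r-1}$ occur in $Y$.

Since $\|\nabla Y\|_\infty\le Ct$, we have $e^Yy-y=Y(y)+O(t|Y(y)|)$. With (6), this gives

$$x'-x+O(t|x-x'|)=F(x')-y=Y(y)+O(t|Y(y)|+t^r).$$

For small $t$ it follows that $|Y(y)|\le C(|x-x'|+t^r)$. Taking the scalar product with $e$ completes the proof. $\square$

We prove a more precise form of Proposition 1, which is also needed for the cartpole.

**Lemma 4.** *Let $y\in\mathbb R^d$ and $\tau_*=\nu^{1/(2r-1)}$. Suppose an orthonormal basis $(e_i)$ and times $\nu\le\tau_1\le\dots\le\tau_d\le\tau_*$ satisfy*

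$$\sum_{I\in\mathcal I_{r-1}}\tau_i^{|I|}|e_i\cdot g_I(y)|\le K\sqrt{\nu\tau_i}\qquad\text{for all }i.\tag{7}$$

*Put $D_T=\prod_i(\nu\min\{T,\tau_i\})^{-1/2}$. Then $\rho_T(y)\le CD_T$ for all $T>0$. Moreover, there is $\tau'\in(0,\tau_d]$ such that, for all $T\ge\tau_d$,*

$$\rho_T(y)\le CD_T\,\mathbb P\Big(|X_{T-\tau'}-y|\le C\big(\tau_d+\sqrt{\nu\tau_d}/\tau_*\big)\Big)+C.\tag{8}$$

*The constant $C$ depends on $y$, $(e_i)$ and $(\tau_i)$ only through $K$.*

*Proof.* For $T<\nu$, use Lemma 1 with $h=T$. Assume from now on that $T\ge\nu$, and take coordinates in the basis $(e_i)$.

*Step 1: the walk.* Let $N_i$ be the largest integer with $2^{N_i}\nu\le\min\{T,\tau_i\}$, and put $N=N_d$. For $0\le j\le N$, let $Y_j=X_{T-2^j\nu}$, and let $\mathcal H_j$ be the filtration at that time. Let $P_j$ be a point of $\mathcal R_{(2^j-1)\nu}(y)$ nearest to $Y_j$, chosen as a Borel function of $Y_j$. Put $Z_j=Y_j-P_j$.

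Then $Z_0=X_{T-\nu}-y$. By Lemma 1, for a fixed multiple $S\ge\nu^2$ of $\nu^2$,

$$\rho_T(y)\le C\,\mathbb E\prod_i\varphi_S(Z_0^i).\tag{9}$$

The step from $Y_j$ to $Y_{j-1}$ lasts $h_j=2^{j-1}\nu$. Let $\xi_j$ be the increment of $\sqrt\nu W$ over this step, and let $M_j$ be its maximal displacement during the step. For each sample path, let $F_j$ be the noiseless flow driven by the control actually used in the step. Gronwall's inequality gives $Y_{j-1}=F_j(Y_j)+\xi_j+O(h_jM_j)$.

By concatenation of controls, $P_j'=F_j^{-1}(P_{j-1})$ belongs to $\mathcal R_{(2^j-1)\nu}(y)$. We have

$$Z_{j-1}=F_j(Y_j)-F_j(P_j')+\xi_j+O(h_jM_j).\tag{10}$$

Since $P_j$ is a nearest point, (6) and (10) imply

$$|Z_j|\le|Y_j-P_j'|\le(1+Ch_j)|Z_{j-1}|+CM_j.\tag{11}$$

*Step 2: the perturbations are summable.* Consider the event

$$\Gamma'=\{|Z_0|\le\nu/\tau_*\}\cap\bigcap_{j=1}^N\{M_j\le\sqrt{\nu h_j}/\tau_*\}.$$

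We have $\sum_jh_j\le1$, and the numbers $\sqrt{h_j}$ grow geometrically. On $\Gamma'$, iterating (11) therefore bounds $|Z_j|$, $|Y_j-P_j'|$ and $|P_j-P_j'|$ by $C\sqrt{\nu h_j}/\tau_*$. Then (6) and (10) give

$$Z_{j-1}-Z_j-\xi_j=P_j-P_j'+O\big(h_j\sqrt{\nu h_j}/\tau_*\big).$$

Apply Lemma 3 to $P_j$ and $P_j'$, with $t=(2^j-1)\nu\le2h_j$. For $j\le N_i$ we obtain

$$|Z^i_{j-1}-Z^i_j-\xi^i_j|\le C\Big(\frac{h_j}{\tau_*}\sqrt{\nu h_j}+h_j^r+\sum_{I\in\mathcal I_{r-1}}h_j^{|I|}|e_i\cdot g_I(y)|\Big)\le C\sqrt{\frac{h_j}{\tau_i}}\sqrt{\nu h_j}.$$

The last inequality uses $h_j\le\tau_i\le\tau_*$, the identity $h_j^r=(h_j/\tau_*)^{r-1/2}\sqrt{\nu h_j}$, and (7) with $h_j^{|I|}\le(h_j/\tau_i)\tau_i^{|I|}$.

The numbers $\epsilon_{ij}=C\sqrt{h_j/\tau_i}$ have bounded sum over $j\le N_i$. Thus $\Gamma'$ is contained in the event $\Gamma$ of Lemma 2, with $v=\nu^2$. It is also contained in the $\mathcal H_N$-measurable event

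$$\Gamma''=\{|Y_N-y|\le B\tau_d+C\sqrt{\nu\tau_d}/\tau_*\}.$$

By Lemma 2, the contribution of $\Gamma'$ to (9) is at most $CD_T\,\mathbb P(\Gamma'')$.

*Step 3: the remaining event.* Where $|Z_0|>\nu/\tau_*$, the integrand in (9) is at most $C\nu^{-d}e^{-c/\tau_*^2}$. Elsewhere it is at most $\nu^{-d}$, and each condition on $M_j$ fails with probability at most $Ce^{-c/\tau_*^2}$. Since $N\le\log_2(1/\nu)$, the complement of $\Gamma'$ contributes at most

$$C\nu^{-d}\big(1+\log(1/\nu)\big)\exp\big(-c\nu^{-2/(2r-1)}\big)\le C.$$

As $D_T\ge1$, the first claim follows. For $T\ge\tau_d$, the time $\tau'=2^N\nu$ does not depend on $T$, and (8) follows as well. $\square$

To deduce Proposition 1, choose an orthonormal basis whose first $n_k(y)$ vectors span $\mathcal D_k(y)$ for every $k$. Then $e_i\cdot g_I(y)=0$ for $I\in\mathcal I_{w_i-1}$. With $\tau_i=\nu^{1/(2w_i-1)}$, the left side of (7) is at most $C\tau_i^{w_i}=C\sqrt{\nu\tau_i}$. Only upper bounds on the brackets are used, so the constant is uniform in $y$. $\square$

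### A.3 PROOF OF PROPOSITION 2

Take $y=0$, and put $k=\max_iw_i$ and $\tau_i=\nu^{1/(2w_i-1)}$.

*Step 1: one maneuver.* Starting from $x$, apply the control of Definition 1 for $e_i$ and a small duration $t$, with the sign opposite to that of $e_i\cdot x$. Comparison with the noiseless trajectory from $0$ gives $X_t=U+\mathcal E$, where

$$U=x\mp t^{w_i}e_i+\sqrt\nu W_t,\qquad|\mathcal E|\le C\Big(t^{w_i+1}+t|x|+t\sqrt\nu\sup_{s\le t}|W_s|\Big).$$

Using $|U+\mathcal E|^2\le(1+t)|U|^2+(1+1/t)|\mathcal E|^2$, we find a constant $C_1$ such that

$$\mathbb E|X_t|^2-|x|^2\le-2t^{w_i}|e_i\cdot x|+C_1\big(t|x|^2+t^{2w_i}+\nu t\big).\tag{12}$$

Since $g_0(0)=0$, the same computation for the zero control gives

$$\mathbb E|X_t|^2-|x|^2\le C_1(t|x|^2+\nu t).\tag{13}$$

*Step 2: the rule.* Let $\ell=K_1\nu^{k/(2k-1)}$ and $\psi(s)=(s+\ell^2)^{1/(2k)}$. The large constant $K_1$ and a small radius $\delta_1<1$ are fixed below. For small $\nu$ we have $\ell\le\sqrt\nu<\delta_1$. By concavity,

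$$\Delta\psi:=\mathbb E\psi(|X_t|^2)-\psi(|x|^2)\le\psi'(|x|^2)\big(\mathbb E|X_t|^2-|x|^2\big).$$

Moreover, $\psi'(|x|^2)\asymp|x|^{1/k-2}$ for $|x|>\ell$, and $\psi'(|x|^2)\asymp1/\nu$ for $|x|\le\ell$. At each decision time we act according to the current state $x$.

(a) *Suppose $\ell<|x|<\delta_1$.* Choose $i$ with $|e_i\cdot x|\ge c_0|x|$, where $c_0$ depends only on the basis. Put $\vartheta=\min\{1,c_0/C_1\}$. Perform maneuver $i$ for the largest power $t$ of $1/2$ with $t^{w_i}\le\vartheta|x|$.

Then $t^{w_i}\ge2^{-k}\vartheta|x|$ and $t\le|x|^{1/k}$. The right side of (12) is at most

$$\big(-2^{-k}\vartheta c_0+C_1\delta_1^{1/k}+C_1K_1^{1/k-2}\big)|x|^2.$$

Fix $\delta_1$ and $K_1$ so that the bracket is negative and all maneuvers of duration at most $\delta_1^{1/k}$ are available. Then $\Delta\psi\le-c|x|^{1/k}\le-ct$.

(b) *Suppose $|x|\le\ell$ and $|e_i\cdot x|>2C_1\tau_i^{w_i}$ for some $i$.* Perform maneuver $i$ with $t=\tau_i$. Since $t^{2w_i}=\nu t$ and $|x|^2\le\nu$, the right side of (12) is at most $-C_1\nu t$. Hence $\Delta\psi\le-ct$.

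(c) *Suppose $|x|\le\ell$ and (b) does not apply.* Wait with zero control for time $t=\nu$. By (13), $\Delta\psi\le Ct$.

*Step 3: the waiting time.* Stop at the first decision time $\zeta$ at which $\zeta\ge1$ or $|X_\zeta|\ge\delta_1$, and use the zero control afterward. For fixed $\nu$, only finitely many maneuvers are involved. Breaking ties by the smallest index therefore defines a progressively measurable control with a bounded number of steps. Also $\zeta\le2$.

Let $\omega_{\rm w}$ be the total duration of the steps of type (c). Summing the conditional inequalities for $\Delta\psi$ gives

$$\min\{\delta_1^{1/k},c\}\le\mathbb E\big[\psi(|X_\zeta|^2)+c\zeta\big]\le\psi(|X_0|^2)+C\,\mathbb E\omega_{\rm w}.$$

If $|X_0|\le\delta$ and both $\delta$ and $\nu$ are small, then $\psi(|X_0|^2)$ is at most half of the left side. Hence $\mathbb E\omega_{\rm w}\ge c$.

A waiting step starts with $|e_i\cdot x|\le2C_1\tau_i^{w_i}$ for all $i$. With conditional probability at least $1/2$, the state stays within $C\nu$ of its starting point throughout the step. Since $\nu\le\tau_i^{w_i}$, it then stays in $E_\nu$, provided $K$ is large enough. Thus $\mathbb E\int_0^2\mathbf 1_{E_\nu}(X_t)\,dt\ge\frac12\mathbb E\omega_{\rm w}\ge c$. $\square$

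## B THE UPPER BOUND FOR THE CARTPOLE

Put $Q=298/105$ and $r=4$, and let $\nu$ be small. Let $\mathcal Z=\{v=\omega=\sin\theta=0\}$ be the rest set of (4). For $y\in\Omega$, put $\epsilon=\min\{1,\operatorname{dist}(y,\mathcal Z)\}$.

**Brackets.** Split vectors into position and velocity parts. Let $h(\theta)=(h_1,h_2)$ and $\tilde h(\theta)$ be the columns of $\mathsf M(\theta)^{-1}$, and put $z=2h'-2\beta h_2\sin\theta\,h$. Note that $z=O(|\sin\theta|)$.

With $[f,g]=Dg\,f-Df\,g$, the nonzero brackets indexed by $\mathcal I_3$ are, up to sign,

$$u_1=g_1=(0,h),\qquad u_2=[g_0,g_1]=(-h,\ \omega(z-h')),\qquad u_3=[g_0,u_2],\qquad u_4=[g_1,u_2]=(0,h_2z).$$

The position part of $u_3$ is $-\omega z$. Since $h$ is parallel to $(\alpha_2,-\beta\cos\theta)$, the vectors $h$ and $z$ are independent when $\sin\theta\ne0$. The weights are therefore $(1,2,3,3)$ wherever $\omega\sin\theta\cos\theta\ne0$, as stated in Section 6.2.

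On $\mathcal Z$ we have $u_3=(0,\mu h_2\cos\theta\,\tilde h)$ with $h_2\neq0$, so $u_1$ and $u_3$ span the velocity plane there. Choose an orthonormal basis with $e_i\perp u_1(y),\dots,u_{i-1}(y)$. The velocity part of $e_4$ is then $O(\epsilon)$, and hence

$$|e_4\cdot u_4(y)|\le C\epsilon^2.$$

Put $\eta=\min\{1,\nu^{1/7}/\epsilon^2\}$, with $\eta=1$ if $\epsilon=0$, and set

$$(\tau_1,\tau_2,\tau_3,\tau_4)=(\nu,\ \nu^{1/3},\ \nu^{1/5},\ \nu^{1/7}\eta^{2/5}).$$

Then $\tau_3\le\tau_4\le\tau_*$ and $\epsilon^2\tau_4^3\le\sqrt{\nu\tau_4}$, so (7) holds uniformly in $y$. For $T\ge\tau_4$ we have $D_T=D:=\nu^{-Q}\eta^{-1/5}$. Since $\sqrt{\nu/\tau_4}\le\tau_*$, the radius in (8) is at most $\ell:=C\tau_4$.

**Time spent near $y$.** We claim that, for every initial state and control,

$$\mathbb E\int_0^\infty e^{-\lambda t}\mathbf 1_{\{|X_t-y|\le\ell\}}\,dt\le C\eta^{7/5}.\tag{14}$$

This is trivial for $\eta=1$, so suppose $\epsilon>\nu^{1/14}$. The equations $\dot q=v$, $\dot\theta=\omega$ and the second row of (4) give $|b(y,a)|\ge c\epsilon$ for all $a$. The set $b(y,A)$ is convex and $b$ is Lipschitz. Hence there are a unit vector $n$ and a fixed $c_1>0$ such that $n\cdot b(x,a)\ge c_1\epsilon$ whenever $|x-y|\le2c_1\epsilon$. For small $\nu$ we also have $\sqrt\nu\le\ell\le c_1\epsilon$.

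Let $\chi\ge0$ be smooth, equal to $1$ on the unit ball and supported in the ball of radius $2$. The bounded function

$$\phi(x)=\chi\Big(\frac{x-y}{c_1\epsilon}\Big)\arctan\frac{n\cdot(x-y)}\ell$$

satisfies, for every action,

$$b\cdot\nabla\phi+\tfrac\nu2\Delta\phi\ge\frac{c\epsilon}\ell\mathbf 1_{\{|x-y|\le\ell\}}-\frac C\epsilon.$$

Itô's formula for $e^{-\lambda t}\phi(X_t)$ bounds the left side of (14) by $C\ell/\epsilon^2\le C\eta^{7/5}$, as claimed.

**Conclusion.** By (8) and (14),

$$\int_{\tau_4}^\infty e^{-\lambda T}\rho_T(y)\,dT\le CD\eta^{7/5}+C\le C\nu^{-Q}.$$

For $T\le\tau_4$, construct $\mathcal K_T$ as in the proof of Theorem 1, using Lemma 4 with the present times $\tau_i$. Estimate (2) gives

$$\int_0^{\tau_4}\!\!\int\mathcal K_T(x,y)\,dx\,dT\le C\tau_4D\le C\nu^{-Q}.$$

Under every control, the discounted occupation density is thus bounded by $\mathcal K(x,y)=\int_0^{\tau_4}\mathcal K_T(x,y)\,dT+C\nu^{-Q}$. Since $\Omega$ is bounded, $\int_\Omega\mathcal K(x,y)\,dx\le C\nu^{-Q}$ for all $y\in\Omega$. Inequality (3) now yields $\mathcal C_p(\nu)\le C\nu^{-Q/p}$. $\square$
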